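# Online Selective Conformal Prediction under Drift: Random Swaps and the Price of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

For exchangeable data, permutation methods give exact coverage conditional on any online selection rule. We study what remains possible under drift. Suppose that the law of the next observation changes by a likelihood ratio of at most $e^{\varepsilon}$ per step, and that the unit at time $t$ is selected with probability at least $p$. Call a method that thresholds a bounded score *consistent* if, conditional on selection, its coverage error and excess quantile loss both vanish. In the worst case over covariate-dependent rules, we prove that consistency is possible if and only if $p\gg 1/t+\varepsilon$ when the observations are independent. When the drift may react to earlier data, it is possible if and only if $p\gg 1/t+\varepsilon^{2/3}$. Both lower bounds hold even when the rule is known.

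The upper bounds come from a cascade of random swaps, which has exact selection-conditional coverage for every rule under exchangeability. At any fixed accuracy, and without knowing $p$ or $\varepsilon$, it attains the second threshold, and the first up to a logarithm. A single tuned window attains the minimax rate for independent data. In contrast, calibration over all permutations can have coverage tending to zero while the total drift also tends to zero.

## 1 Introduction

A screening campaign examines candidates one at a time and requests a prediction set for only a few. The choice depends on what was seen earlier. The candidate population also changes, sometimes for external reasons and sometimes in response to earlier observations. Rare selection calls for a long calibration window, while drift calls for a short one. This paper determines when the two needs can be reconciled.

Let $Z_s=(X_s,Y_s)$, $s=1,\dots,t$, take values in a standard Borel space $\mathcal Z$, with $t\ge2$. A known rule $\mathcal S$ produces the decision $S_t=\mathcal S(Z_1,\dots,Z_{t-1},X_t)\in\{0,1\}$. It may depend on the order of the data in any way. It is *covariate-dependent* if it does not use the labels. Fix $\alpha\in(0,1)$ and assume $p=\mathbb P(S_t=1)>0$. The error in selection-conditional coverage of a prediction set $\widehat C$ is
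$$
\mathrm{Gap}=\big|\mathbb P(Y_t\notin\widehat C\mid S_t=1)-\alpha\big|.
$$

The PEMI method of Zheng and Jin (2026) calibrates over the permutations of the data that preserve the selection. Its randomized version has $\mathrm{Gap}=0$ for every rule under exchangeability. Their paper closes with three questions: how to handle distribution shift, whether random swaps can replace permutations, and whether rare selection is a fundamental obstacle. We address the three together, under the following model.

**Assumption 1 (drift).** Let $0<\varepsilon\le1/2$, and let $P_s$ be the conditional law of $Z_s$ given $Z_1,\dots,Z_{s-1}$. Along every history,
$$
e^{-\varepsilon}P_s\le P_{s+1}\le e^{\varepsilon}P_s,\qquad 1\le s<t.
$$

We call this *feedback drift*. If the observations are also independent, we call it *exogenous drift*. The laws $P_s$ are unknown and otherwise unrestricted.

Coverage alone is not a meaningful target, because a coin flip between the full and empty sets has zero gap. Fix a conformity score $v:\mathcal Z\to[0,1]$. A *threshold method* chooses $\hat q\in[0,1]$ from the past, $X_t$ and independent randomness. It reports a set lying between $\{y:v(X_t,y)<\hat q\}$ and $\{y:v(X_t,y)\le\hat q\}$. We measure its efficiency by
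$$
\mathrm{Reg}=\mathbb E[\ell(\hat q,v(Z_t))\mid S_t=1]-\min_{q\in[0,1]}\mathbb E[\ell(q,v(Z_t))\mid S_t=1],
\qquad \ell(q,a)=\alpha q+(a-q)_+ .
$$
For residual scores, $\ell$ is proportional to the usual interval score. The minimizing $q$ is the oracle $(1-\alpha)$-quantile of the score given selection.

Throughout, $\kappa=\min(\alpha,1-\alpha)/2$. The positive constants $c,C$ depend only on $\alpha$.

### 1.1 Our approach: random swaps on many scales

Permuting the last $k$ observations moves about $k$ of them by about $k$ positions. A rule can detect this once $k^{3/2}\varepsilon$ is large. One swap changes the log-likelihood by only $O(k\varepsilon)$. We therefore make one random swap, and calibrate over the sequences that are one further swap away.

The right window depends on how rare selection is. We try windows of increasing length until enough calibration points appear. To keep coverage exact, a candidate enters a long window only if its own simulated attempts with the shorter windows have failed. Under exchangeability, a counting argument shows that the probability of passing beyond window $k$ is $O(1/k)$, for every rule.

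### 1.2 Preview of results

For bounded scores and covariate-dependent rules, we prove that a threshold method can make both $\mathrm{Gap}$ and $\mathrm{Reg}$ vanish in the worst case exactly under the following conditions.

| Data | Necessary and sufficient condition |
|---|---|
| Last $m$ observations exchangeable, given the earlier ones | $p\gg1/m$ |
| Exogenous drift | $p\gg 1/t+\varepsilon$ |
| Feedback drift | $p\gg 1/t+\varepsilon^{2/3}$ |
| Independent, with total variation drift $\varepsilon$ per step | $p\gg 1/t+\varepsilon^{1/2}$ |

The third row is the main result. Its exponent needs both feedback and a rule that looks at the past: without either one, $p\gg1/t+\varepsilon$ suffices for vanishing excess loss. For exogenous drift we also find the minimax rate, $\min\{1,(tp)^{-1/2}+(\varepsilon/p)^{1/3}\}$.

Section 2 gives the method and its finite-sample guarantees. Its coverage bounds also hold for rules that use labels. Section 3 gives the minimax results. Proofs are in Appendix A.

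### 1.3 Related work

The closest work is Zheng and Jin (2026). Earlier methods swap the test point with calibration points, and need symmetric or decision-driven rules (Jin and Ren, 2024; Bao et al., 2024; Sale and Ramdas, 2025). Their exact guarantees assume exchangeability. Methods based on adaptive conformal inference (Gibbs and Candès, 2021; Bao et al., 2024; Humbert et al., 2025) control a long-run error frequency on arbitrary sequences. That guarantee does not control coverage at a given time under drift.

The random swap is due to Barber et al. (2023), who bound the loss of marginal coverage without exchangeability. Its exactness rests on the auxiliary-state construction of Besag and Clifford (1989). For related results, see Ramdas et al. (2023), Barber and Tibshirani (2025), and Barber and Ramdas (2026). Our one-window method applies these ideas directly, as Zheng and Jin suggested. Replacing an intractable probability by a simulated indicator is borrowed from pseudo-marginal methods (Andrieu and Roberts, 2009). Cube-root rates under drift are classical without selection (Barve and Long, 1997).

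Fannjiang et al. (2022) and Prinster et al. (2024) treat feedback when the relevant likelihood ratios are known. Our lower bound shares with adaptive data analysis (Hardt and Ullman, 2014) the idea of steering a query away from the sample while masking hidden signs. To our knowledge, the cascade and the threshold $\varepsilon^{2/3}$ are new.

## 2 General method

### 2.1 Warm-up: permutations and deterministic swaps

We first show that PEMI is fragile, and that restricting it to a window does not give the optimal threshold.

**Proposition 1.** Consider PEMI with its full reference set, with or without randomized tie-breaking.

(a) Suppose $t\varepsilon\le1$ and $t^3\varepsilon^2\to\infty$. There are exogenously drifting data and covariate-dependent rules with $p=1/2$ for which its selection-conditional coverage tends to zero.

(b) Restrict PEMI to permutations of the last $k$ observations, for any deterministic sequence $k$. If $p=o(\varepsilon^{2/3})$, then the worst case of $\max(\mathrm{Gap},\mathrm{Reg})$ does not vanish. The worst case is over exogenous drift and covariate-dependent rules with selection probability at least $p$.

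In (a), the total drift $t\varepsilon$ may tend to zero.

Deterministic swaps can fail even without drift. Let $X_s=Y_s$ be i.i.d. uniform on $[0,1]$, with score $y$. If the ordering of $X_1,\dots,X_t$ is an even permutation, select when $X_t>\beta$. If it is odd, select when $X_t\le\beta$. Every swap reverses the parity, so a point selected in the even case is calibrated only on smaller scores. The limiting conditional coverage is at most $\beta$.

### 2.2 The swap cascade: general procedure

For $z\in\mathcal Z^t$, let $\tau_jz$ exchange coordinates $t-j$ and $t$, with $\tau_0$ the identity. Write $\mathcal S(z)$ for the decision on the last coordinate. Choose windows $1\le k_1<\dots<k_L\le t$ and a target calibration size $r\ge2$, an integer.

A *run* on $z$ is defined recursively. If $\mathcal S(z)=0$, it enters no round. Otherwise it enters round 1. Round $l$ proceeds as follows.

1. Draw $J$ uniformly from $\{0,\dots,k_l-1\}$, and set $h=\tau_Jz$.
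2. For every $j<k_l$ other than $J$, start an independent run on $\tau_jh$ and carry out at most its first $l-1$ rounds. Let $R$ consist of $J$ and those $j$ whose runs enter round $l$.
3. If $|R|\ge r$ or $l=L$, stop. Otherwise enter round $l+1$, again starting from $z$.

At the stopping round, put $N=|R|$ and $V_j=v(h_{t-j})$. Draw independent $U\sim\mathrm{Unif}[0,1]$ and $\zeta\sim\mathrm{Unif}[-1,1]$, and define, for $j\in R$,
$$
\pi_j=\frac{\#\{i\in R:V_i>V_j\}+U\,\#\{i\in R:V_i=V_j\}}{N},
\qquad \alpha_N=\alpha+\frac{\kappa\zeta}{\sqrt N}. \tag{1}
$$
The set $\widehat C$ contains $y$ if the run on $(Z_1,\dots,Z_{t-1},(X_t,y))$ gives $\pi_J>\alpha_N$. The same random numbers are used for all $y$.

For a covariate-dependent rule, $R$ does not depend on $y$. One run then suffices, and $\widehat C$ thresholds the score at an empirical quantile. The perturbation $\zeta$ prevents the rule from exploiting a jump of that quantile.

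### 2.3 Theoretical guarantees

**Theorem 1.** Let $\mathcal S$ be any rule.

(a) If the data are exchangeable, then $\mathrm{Gap}=0$ for every choice of windows and $r$.

(b) With a single window $k$, under exogenous drift,
$$
\alpha e^{-4k\varepsilon}\le\mathbb P(Y_t\notin\widehat C\mid S_t=1)\le\alpha e^{4k\varepsilon}.
$$
If the rule is covariate-dependent, then also $\mathrm{Reg}\le C\{(kp)^{-1/2}+k\varepsilon\}$.

The coverage bound in (b) holds however rare the selection is. To avoid choosing $k$, we use the *dyadic cascade*, with $L=\lceil\log_2t\rceil$ and $k_l=\min(2^l,t)$.

**Theorem 2.** Suppose that one of the following holds, and define $\eta$ accordingly.

1. The drift is exogenous, and $\eta=\varepsilon\log(1/\varepsilon)$.
2. Assumption 1 holds, and $\eta=\varepsilon^{2/3}$.
3. The joint law is invariant under permutations of the last $m$ coordinates, and $\eta=1/m$.
4. The data are independent with $d_{\rm TV}(P_s,P_{s+1})\le\varepsilon$, and $\eta=\sqrt\varepsilon$.

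For every rule, the dyadic cascade satisfies
$$
\mathrm{Gap}\le C\,\frac{r\eta}{p}.
$$
For every covariate-dependent rule, it also satisfies
$$
\mathrm{Reg}\le C\Big\{\frac1{\sqrt r}+\frac1{\sqrt{tp}}+\frac{r\eta}{p}\Big\}.
$$

The procedure uses none of $p$, $\varepsilon$, $m$ or the type of drift. Its only parameter $r$ sets the desired accuracy.

To see where the bounds come from, note that window $k$ is reached with probability of order at most $r/k$. Its relative error is of order $k\varepsilon$ under exogenous drift and $k^{3/2}\varepsilon$ under feedback. We sum these contributions up to the window at which the relative error reaches one. Under feedback, reaching window $k$ could coincide with an unusually large likelihood ratio. The proof controls this by using the conditional probability of passing each shorter window.

**Remark (computation).** A single window needs $k$ evaluations of the rule per run. The dyadic cascade is more expensive, needing at most $\prod_lk_l=t^{O(\log t)}$. For exchangeable data and covariate-dependent rules, it can be implemented with $O(t^{1+\log_2r})$ evaluations in expectation (Appendix A.7).

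## 3 Fundamental limits

In this section, $p\in(0,1]$ is a lower bound on the selection probability. For a class $\mathcal P$ of joint laws, define
$$
\mathcal E(\mathcal P)=\sup_{(\mathcal Z,v,\mathcal S)}\ \inf_{\text{threshold methods}}\ \sup_{\mu\in\mathcal P:\ \mu(S_t=1)\ge p}\ \max(\mathrm{Gap},\mathrm{Reg}),
$$
where $\mathcal S$ ranges over covariate-dependent rules. The method may depend on $\mathcal S,t,p,\varepsilon$ and has unlimited computation. Write $\mathcal E_{\rm ex}$ and $\mathcal E_{\rm fb}$ for exogenous and feedback drift.

### 3.1 Exogenous drift

**Theorem 3.** Up to constants depending only on $\alpha$,
$$
\mathcal E_{\rm ex}\asymp\min\big\{1,\ (tp)^{-1/2}+(\varepsilon/p)^{1/3}\big\}.
$$
A single window attains the upper bound. The lower bound holds for $\mathrm{Reg}$ alone, with a rule $S_t=\mathbf 1\{X_t\in A\}$ for a fixed set $A$.

So under exogenous drift, arbitrary dependence of the rule on past covariates costs only a constant factor.

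### 3.2 Feedback drift

**Theorem 4.** Under feedback drift,
$$
c\min\Big\{1,\ \frac1{\sqrt{tp}}+\Big(\frac{\varepsilon}{p}\Big)^{1/3}+\frac{\varepsilon^{2/3}}{p}\Big\}
\le\mathcal E_{\rm fb}\le
C\Big\{\frac1{\sqrt{tp}}+\Big(\frac{\varepsilon^{2/3}}{p}\Big)^{1/3}\Big\}.
$$
In particular, along any sequence of parameters,
$$
\mathcal E_{\rm fb}\to0\quad\Longleftrightarrow\quad \frac{p}{1/t+\varepsilon^{2/3}}\to\infty .
$$
The lower bound holds for $\mathrm{Reg}$ alone, on a finite sample space, with drift that reacts only to past covariates.

The idea of the lower bound is that drift is a communication channel. It can send the rule one bit in about $\varepsilon^{-2/3}$ steps, and about $k^3\varepsilon^2$ bits in $k\le1/\varepsilon$ steps.

Start with many tiny covariate cells, each with a hidden label bias. The drift reports whether pairs of unsampled cells have the same bias, and the rule merges each pair. Clusters that get sampled are discarded, and the rest are merged again. The last merge takes about $\varepsilon^{-2/3}$ steps, so it can leave an unsampled cluster of mass about $\varepsilon^{2/3}$. The rule selects points in this cluster that share one bias, and the data contain no information about its sign.

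A rule that ignores the past cannot use this channel.

**Proposition 2.** Let $S_t=\mathbf 1\{X_t\in A\}$ for a fixed set $A$, and let $1\le k<t$. Let $\hat q$ minimize $\sum_{s=t-k}^{t-1}\mathbf 1\{X_s\in A\}\ell(q,v(Z_s))$ over $[0,1]$. Under feedback drift, $\mathrm{Reg}\le C\{(kp)^{-1/2}+k\varepsilon\}$.

## 4 Discussion

Random swaps are exact under exchangeability and, for covariate-dependent rules, rate-optimal under exogenous drift. Feedback creates an obstacle that no threshold method can avoid. When the total drift is of order one, so that $\varepsilon=1/t$, it moves the critical selection probability from $t^{-1}$ to $t^{-2/3}$.

Several questions remain. Theorem 4 identifies the threshold, but its bounds do not match above it. Our efficiency results cover only covariate-dependent rules and bounded scores. The rule in the feedback lower bound is deliberately adversarial, and it would be useful to know which broader classes behave as in Proposition 2. Finally, we have not optimized constants or evaluated the cascade empirically.

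## A Technical proofs

### A.1 Three lemmas

Let $\mu$ be the law of $Z=(Z_1,\dots,Z_t)$, and $\mu_j$ the law of $\tau_jZ$. Let $u_l(z)$ be the probability that a run on $z$ enters round $l+1$. Then
$$
\mathcal S=u_0\ge u_1\ge\dots\ge u_L=0.
$$
Set $k_0=1$. On $\{S_t=1\}$, miscoverage is the event that the run on the true sequence $Z$ ends with $\pi_J\le\alpha_N$.

Fix a round $l$ and a sequence $h$. Let $\mathbb E_h$ denote expectation over $U$, $\zeta$ and independent variables $b_j\sim\mathrm{Bernoulli}(u_{l-1}(\tau_jh))$, $j<k_l$. Under $\mathbb E_h$, put $R=\{j:b_j=1\}$.

**Lemma 1.** For bounded $\phi$, which may also depend on $(U,\zeta)$,
$$
\mathbb E\big[\mathbf 1\{\text{enter round }l\}\,\phi(h,R,J)\big]
=\frac1{k_l}\sum_{j<k_l}\int\mathbb E_h[b_j\,\phi(h,R,j)]\,\mu_j(dh). \tag{2}
$$

*Proof.* Draw the index $J$ of round $l$ in advance. Given $J=j$, the sequence $h$ has law $\mu_j$, and $Z=\tau_jh$. Given $h$ as well, the indicator that the actual run enters round $l$ is $\mathrm{Bernoulli}(u_{l-1}(\tau_jh))$. It is independent of the runs started in round $l$, so it can serve as $b_j$. ∎

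If every $\mu_j$ is replaced by one probability measure $\nu$, the right side of (2) becomes
$$
\frac1{k_l}\int\mathbb E_h\sum_{j\in R}\phi(h,R,j)\,\nu(dh). \tag{3}
$$
For $\phi=\mathbf 1\{|R|<r\}$, this is at most $r/k_l$. Hence, for $l<L$,
$$
\int u_l\,d\mu\le r/k_l\qquad\text{whenever }\mu_j=\mu\text{ for all }j<k_l. \tag{4}
$$
For $l=0$, (4) is trivial.

**Lemma 2.** Fix $N\ge1$ scores $V_j\in[0,1]$, $j\in R$. Let $\pi_j(a)$ be the value of $\pi_j$ in (1) with $V_j$ replaced by $a$. Put $\hat q_j=\sup\{a\in[0,1]:\pi_j(a)>\alpha_N\}$, with $\sup\emptyset=0$. Then, for every $q\in[0,1]$,
$$
\sum_{j\in R}\mathbb P(\pi_j\le\alpha_N)=\alpha N,
\qquad
\sum_{j\in R}\mathbb E[\ell(\hat q_j,V_j)-\ell(q,V_j)]\le\frac{2\sqrt N}{\kappa}.
$$

*Proof.* For a uniform index $j\in R$, the randomized rank $\pi_j$ is uniform on $[0,1]$. Since $\alpha_N\in[0,1]$ has mean $\alpha$, the first claim follows.

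The function $\pi_j(\cdot)$ is nonincreasing, so $\hat q_j$ is the threshold reported when $j$ is the test index. We use the identity
$$
\ell(q',a)-\ell(q,a)=\int_0^1\big(\mathbf 1\{x<q'\}-\mathbf 1\{x<q\}\big)\big(\alpha-\mathbf 1\{a>x\}\big)\,dx. \tag{5}
$$
Let $G=\#\{j:V_j>x\}$. By (1), $x<\hat q_j$ implies $G+1>\alpha_NN$, and $x>\hat q_j$ implies $G-1\le\alpha_NN$.

Suppose $|G-\alpha_NN|>1$. Except at finitely many $x$, every indicator $\mathbf 1\{x<\hat q_j\}$ then equals $\mathbf 1\{G>\alpha_NN\}$. The integrands in (5) sum to
$$
\big(\mathbf 1\{G>\alpha_NN\}-\mathbf 1\{x<q\}\big)(\alpha N-G)\le|\alpha-\alpha_N|N\le\kappa\sqrt N.
$$
Otherwise they sum to at most $N$. For each $x$, this second case has probability at most $1/(\kappa\sqrt N)$ over $\zeta$. Integrating gives the bound $(\kappa+1/\kappa)\sqrt N$. ∎

**Lemma 3.** Let $0\le l_*\le L$, and let $\nu_1,\dots,\nu_{l_*}$ be probability measures on $\mathcal Z^t$. Define
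$$
\Delta_l=\frac1{k_l}\sum_{j<k_l}\int u_{l-1}(\tau_jh)\,|\mu_j-\nu_l|(dh),
\qquad
\Delta=2\sum_{l=1}^{l_*}\Delta_l+\mathbf 1\{l_*<L\}\frac r{k_{l_*}}.
$$
Then $\mathrm{Gap}\le\Delta/p$. For covariate-dependent rules,
$$
\mathrm{Reg}\le C\big\{\mathbf 1\{L>1\}r^{-1/2}+(k_Lp)^{-1/2}+\Delta/p\big\}.
$$

*Proof.* For $|\phi|\le1$, the expression (2) differs from (3) with $\nu=\nu_l$ by at most $\Delta_l$. In particular, if $l_*<L$, the run passes beyond round $l_*$ with probability at most $r/k_{l_*}+\Delta_{l_*}$, where $\Delta_0=0$. This bounds the contribution of later rounds to both $p\,\mathrm{Gap}$ and $p\,\mathrm{Reg}$.

For $l\le l_*$, take $\phi=\mathbf 1\{\text{stop}\}(\mathbf 1\{\pi_j\le\alpha_N\}-\alpha)$. Stopping depends only on $|R|$, so (3) vanishes by Lemma 2. Summing over rounds proves the coverage bound.

For the loss, take $\phi=\mathbf 1\{\text{stop}\}\{\ell(\hat q_j,V_j)-\ell(q,V_j)\}$, with $q$ the oracle threshold. Let $\tilde m_l$ be the value of (3) for $\phi=\mathbf 1\{\text{stop}\}$. Then $\sum_{l\le l_*}\tilde m_l\le p+\Delta$.

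For $l<L$, stopping requires $N\ge r$, so Lemma 2 bounds (3) by $2\tilde m_l/(\kappa\sqrt r)$. For $l=L$, Lemma 2 and Jensen's inequality bound it by $(2/\kappa)\sqrt{\tilde m_L/k_L}$. Summing proves the claim when $\Delta\le p$. When $\Delta>p$, it follows from $\mathrm{Reg}\le1$. ∎

### A.2 Proof of Theorem 1

For (a), use Lemma 3 with $l_*=L$ and $\nu_l=\mu$. Then $\Delta=0$.

For (b), $\mu_j$ and $\mu$ are product measures that differ in two factors, so
$$
e^{-2j\varepsilon}\mu\le\mu_j\le e^{2j\varepsilon}\mu. \tag{6}
$$
For nonnegative $\phi$, (2) is therefore within a factor $e^{\pm2k\varepsilon}$ of (3) with $\nu=\mu$. By Lemma 2, the values of (3) for $\phi=\mathbf 1\{\pi_j\le\alpha_N\}$ and $\phi=1$ have ratio $\alpha$. This proves the coverage bounds.

If $k_l\varepsilon\le1$ and $\nu_l=\mu$, then (6) also gives
$$
\Delta_l\le(e^{2k_l\varepsilon}-1)\int u_{l-1}\,d\mu\le7k_l\varepsilon\int u_{l-1}\,d\mu. \tag{7}
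$$
With one window this is $7k\varepsilon p$, and Lemma 3 gives the loss bound. If $k\varepsilon>1$, that bound is trivial. ∎

### A.3 Proof of Theorem 2

For a cutoff $M\ge1$, let $l_*$ be the largest index with $k_{l_*}\le M$. Since $k_l\le2k_{l-1}$, the last term of $\Delta$ is at most $2r/M$. By Lemma 3, it suffices to show $\Delta\le Cr\eta$.

**Case 1.** Take $M=1/\varepsilon$ and $\nu_l=\mu$. By (6) and the argument for (4), $\int u_{l-1}\,d\mu\le e^2r/k_{l-1}$ for $l\le l_*$. Then (7) gives $\Delta_l\le Cr\varepsilon$, and there are at most $C\log(1/\varepsilon)$ terms.

**Case 3.** Take $M=m$ and $\nu_l=\mu$. Every $\Delta_l$ is zero.

**Case 4.** Take $M=\varepsilon^{-1/2}$ and $\nu_l=\mu$. Since $d_{\rm TV}(\mu_j,\mu)\le2j\varepsilon$, we have $\Delta_l\le4k_l\varepsilon$. These terms sum to at most $C\sqrt\varepsilon$.

**Case 2.** Take $M=\varepsilon^{-2/3}$. Fix $1\le l\le l_*$ and write $k=k_l$, so that $k^3\varepsilon^2\le1$. Define $\nu=\nu_l$ by drawing $Z_1,\dots,Z_{t-k}$ from $\mu$, and then drawing the last $k$ observations independently from $P^\circ=P_{t-k+1}$. This measure is invariant under $\tau_j$ for $j<k$, so
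$$
\Delta_l=\mathbb E_\nu\big[u_{l-1}\,|d\mu/d\nu-1|\big].
$$
All expectations and norms below are under $\nu$. Let $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$.

*Step 1: increments of the likelihood ratio.* Put
$$
f_s=\frac{dP_s}{dP^\circ}(Z_s),\qquad \Lambda_a=\prod_{s=t-k+1}^{t-a}f_s\quad(0\le a\le k).
$$
Then $\Lambda_0=d\mu/d\nu$ and $\Lambda_k=1$. We have $\mathbb E[f_s\mid\mathcal F_{s-1}]=1$ and $|f_s-1|\le2k\varepsilon\le2$. Expanding the fourth power gives
$$
\mathbb E[f_s^4\mid\mathcal F_{s-1}]\le1+72k^2\varepsilon^2,
$$
so $\|\Lambda_a\|_4\le C$ for all $a$. The partial products thus form a martingale whose increments have $L^4$ norm at most $Ck\varepsilon$.

Burkholder's (1973) inequality and Minkowski's inequality give $\|\sum d_s\|_4\le C(\sum\|d_s\|_4^2)^{1/2}$ for martingale differences $d_s$. Hence
$$
\|\Lambda_a-\Lambda_{a'}\|_4\le C\sqrt{a'-a}\;k\varepsilon\qquad(a<a'). \tag{8}
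$$

*Step 2: passing the shorter windows.* For $0\le i<l$, let $H_i=\mathbb E[u_{l-1}\mid\mathcal F_{t-k_i}]$. Given $\mathcal F_{t-k_i}$, the last $k_i$ observations are exchangeable. Apply (4) to this conditional law, use $u_{l-1}\le u_i$, and apply (4) also to $\nu$ itself. This gives
$$
H_i\le r/k_i,\qquad \mathbb EH_i=\mathbb Eu_{l-1}\le 2r/k.
$$
Consequently $\|H_i\|_{4/3}\le(r/k_i)^{1/4}(2r/k)^{3/4}$.

*Step 3: summing over scales.* Decompose
$$
\Lambda_0-1=(\Lambda_0-\Lambda_1)+\sum_{i=0}^{l-1}(\Lambda_{k_i}-\Lambda_{k_{i+1}}).
$$
The $i$th summand is $\mathcal F_{t-k_i}$-measurable, and $k_{i+1}-k_i\le k_i$. By Hölder's inequality and (8),
$$
\mathbb E\big[u_{l-1}|\Lambda_{k_i}-\Lambda_{k_{i+1}}|\big]
\le\|H_i\|_{4/3}\cdot C\sqrt{k_i}\,k\varepsilon
\le Cr\sqrt k\,\varepsilon\,(k_i/k)^{1/4}.
$$
The term $\Lambda_0-\Lambda_1$ satisfies the bound for $i=0$, because $u_{l-1}\le1\le r$ and $\mathbb Eu_{l-1}\le2r/k$. The sum over $i$ is geometric, so $\Delta_l\le Cr\sqrt{k_l}\,\varepsilon$. Summing over $k_l\le\varepsilon^{-2/3}$ gives $\Delta\le Cr\varepsilon^{2/3}$. ∎

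### A.4 Proof of Theorem 3

For the upper bound, apply Theorem 1(b) with $k=\min\{t,\lceil(p\varepsilon^2)^{-1/3}\rceil\}$.

For the lower bound, use binary labels and $v(x,y)=y$. If $Y\sim\mathrm{Bernoulli}(\alpha+\beta)$, then
$$
\mathbb E[\ell(q',Y)-\ell(q,Y)]=\beta(q-q'). \tag{9}
$$

Let $X_s\sim\mathrm{Bernoulli}(p)$ and $S_t=X_t$. Set $Y_s=0$ when $X_s=0$. When $X_s=1$, let $Y_s\sim\mathrm{Bernoulli}(\alpha\pm\delta_s)$, where
$$
\delta_s=(\delta-\kappa\varepsilon(t-s))_+,\qquad 0<\delta\le\kappa.
$$
The two signs give two independent processes. Both satisfy Assumption 1, because the label probabilities given $X_s=1$ are at least $\kappa$ and change by at most $\kappa\varepsilon$ per step.

The Kullback–Leibler divergence between the two laws of the past is at most
$$
\frac{8p\delta^2}{\kappa}\min\Big\{t,\frac{\delta}{\kappa\varepsilon}\Big\}.
$$
For $\delta=c\min\{1,\max((tp)^{-1/2},(\varepsilon/p)^{1/3})\}$ with $c$ small, this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. By (9), the two excess losses sum to
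$$
\delta\big(1-\mathbb E_+[\hat q\mid S_t=1]+\mathbb E_-[\hat q\mid S_t=1]\big)\ge\delta/2.\qquad∎
$$

The same example gives necessity in the first and last rows of the table. Taking $\delta_s=\delta\mathbf 1\{s>t-m\}$ gives the lower bound $c\min\{1,(mp)^{-1/2}\}$. Replacing $\varepsilon$ by $\min(1/2,\varepsilon/p)$ makes the total variation drift at most $\varepsilon$, and gives $c\min\{1,(tp)^{-1/2}+(\varepsilon/p^2)^{1/3}\}$. Sufficiency follows from Theorem 2 with $r=\max\{2,\lceil(p/\eta)^{2/3}\rceil\}$.

### A.5 Proof of Theorem 4

The upper bound is Theorem 2 with $\eta=\varepsilon^{2/3}$ and $r=\max\{2,\lceil(p/\eta)^{2/3}\rceil\}$. It is trivial when $p<\eta$.

Exogenous drift is a special case of feedback drift. By Theorem 3, it remains to prove the lower bound $c\min\{1,\varepsilon^{2/3}/p\}$. Put
$$
K=\lceil16\varepsilon^{-2/3}\rceil,\qquad T=\min\{t,\lfloor1/\varepsilon\rfloor\},\qquad\omega=\frac1{400K}.
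$$
If $T<24K$, then $1/t\ge c\varepsilon^{2/3}$ or $\varepsilon\ge c$. In either case, and also if $p>1/2$, the bound follows from Theorem 3. So assume $T\ge24K$ and $p\le1/2$.

**Step 1: the schedule.** Let $D\ge0$ be the largest integer with $24K2^D\le T$. The times just before $t$ are divided into stages $d=D,D-1,\dots,0$, in that order. Stage $d$ lasts $2n_d$ steps, where $n_d=\lceil K(3/2)^d\rceil$. The total length is at most $12K(3/2)^D\le T/2$. Thus the stages fit before time $t$, and $n_d\varepsilon\le1$.

Let $t_0$ be the last time before stage $D$, and set
$$
\delta_s=\kappa\min\{1,(1-(t_0-s)\varepsilon)_+\}.
$$
Call $s$ *active* if $\delta_s>0$. There are at most $2T$ active times in $[1,t_0]$, and $\delta_s=\kappa$ for $s\ge t_0$.

**Step 2: covariates and clusters.** The covariate is $X_s=(A_s,\xi_s,W_s)$. The $\xi_s$ are i.i.d. uniform signs, and $W_s$ is specified in Step 4. The $A_s$ are i.i.d. There are $3^{D+1}$ values called *cells*, each of probability $\omega2^{-(D+1)}$. Their total probability is at most $\omega T/(12K)\le1/2$. A further value $*$ has probability $p$, and a null value takes the rest.

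A set of cells is *clean* if no $A_s$ has yet fallen in it at an active time. The clusters of level $D+1$ are the single cells. At the start of stage $d$, take the first $2\cdot3^d$ clean clusters of level $d+1$ and pair them in order. The unions are the $3^d$ clusters of level $d$, each of probability $\omega2^{-d}$. If too few clusters are clean, abort. The unique cluster of level 0 is the *root*.

Let $G$ be the event that there is no abort and the root is clean after time $t-1$. We claim that $\mathbb P(G)\ge1/2$.

- A cell ceases to be clean by time $t_0$ with probability at most $2T\omega2^{-(D+1)}\le48K\omega$.
- A cluster formed at stage $d$ ceases to be clean during that stage with conditional probability at most $2n_d\omega2^{-d}\le4K\omega(3/4)^d$. For the root, the bound is $2K\omega$.
- An abort requires more than a third of the clusters of some level not to be clean.

Markov's inequality therefore gives
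$$
\mathbb P(G^c)\le144K\omega+12K\omega\sum_{d\ge1}(3/4)^d+2K\omega=182K\omega<\tfrac12.
$$

**Step 3: labels.** The process has a fixed hidden parameter $\sigma$, consisting of a sign $\sigma(d,i)$ for each $0\le d\le D+1$ and $1\le i\le3^d$. The $i$th cluster of level $d$ carries the sign $\sigma(d,i)$. Write $\sigma_0$ for the root's sign.

If $A_s$ is a cell, let
$$
Y_s\sim\mathrm{Bernoulli}\big(\alpha+\delta_s\,\xi_s\,\sigma(D+1,A_s)\big).
$$
Otherwise let $Y_s\sim\mathrm{Bernoulli}(\alpha)$. The score is $v(x,y)=y$.

**Step 4: the channel.** The *message* $M_d$ of stage $d$ has $2\cdot3^d$ entries. For each cluster merged at that stage, it lists the product of that cluster's sign and its parent's sign.

The vector $W_s$ has one sign $W_s(g)$ for each sign string $g$ of length at most $2\cdot3^D$. Given the past, it is independent of $(A_s,\xi_s)$. It is uniform outside the stages and after an abort. At step $i$ of stage $d$, its density relative to the uniform law is
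$$
1+\theta_iW_s(M_d),\qquad\theta_i=\tfrac\varepsilon2\min(i-1,\,2n_d-i).
$$

Assumption 1 holds for every $\sigma$. Up to time $t_0$, only the label law changes. Its probabilities are at least $\kappa$ and move by at most $\kappa\varepsilon$ per step. After $t_0$, only the law of $W_s$ changes. Its density is at least $1/2$, moves by at most $\varepsilon/2$ per step, and equals one at both ends of each stage.

The rule decodes $M_d$ as the string $g$ of the correct length that maximizes $\sum W_s(g)$ over stage $d$. Condition on all the $A_s$. For each $g$, the sum consists of $2n_d$ independent signs. Its mean is at least $\varepsilon n_d^2/4$ for $g=M_d$, and zero otherwise. Apply Hoeffding's inequality at the level $\varepsilon n_d^2/8$, with a union bound. The probability of a decoding error is at most
$$
4^{3^d}\exp(-\varepsilon^2n_d^3/256)\le\exp(-14\cdot3^d),
$$
because $\varepsilon^2n_d^3\ge4096\cdot3^d$. Given the $A_s$, all messages are thus decoded correctly with probability at least $15/16$.

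**Step 5: the rule.** For a cell $a$ in the root, multiply the decoded message entries along the path from $a$ to the root. Call the product $\hat\chi(a)$. If decoding is correct, it telescopes to $\sigma(D+1,a)\sigma_0$. Define
$$
B=G\cap\{A_t\in\text{root},\ \xi_t=\hat\chi(A_t)\},
\qquad S_t=\mathbf 1_B+\mathbf 1\{A_t=*\}.
$$
This rule uses only covariates and does not depend on $\sigma$. For every $\sigma$, we have $p_0:=\mathbb P(B)=\mathbb P(G)\omega/2\ge\omega/4$, and the selection probability is $p+p_0$. Since $\xi_t$ is an independent uniform sign,
$$
\mathbb P(B,\ \text{decoding error})\le p_0/16. \tag{10}
$$
On $B$, the label $Y_t$ has conditional mean $\alpha\pm\kappa\sigma_0$, with the plus sign whenever decoding is correct.

**Step 6: the root's sign is hidden.** Give $\sigma$ the uniform prior. The sequence $(A_s)_{s\le t}$ is independent of $\sigma$ and determines $G$ and all the clusters. Condition on such a sequence in $G$. The law of the remaining observed variables $(\xi_{\le t},W_{\le t},Y_{<t})$ depends on $\sigma$ only through the messages and the signs of cells sampled at active times before $t$.

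Flip the signs of the root and all its descendants. Every message entry is unchanged, because a child and its parent are flipped together or not at all. No flipped cell was sampled at an active time before $t$, because the root is clean. The flip preserves the prior and the law of the observations, and it reverses $\sigma_0$. Hence, for any method,
$$
\mathbb E[\mathbf 1_B\,\sigma_0\,\hat q]=0. \tag{11}
$$

**Step 7: conclusion.** Compare $\hat q$ with $q_\sigma=(1+\sigma_0)/2$, which is a constant for each $\sigma$. Note that $0\le\sigma_0(q_\sigma-\hat q)\le1$. By (9), selections with $A_t=*$ contribute nothing to the difference in expected loss. By (9)–(11),
$$
(p+p_0)\,\mathbb E_\sigma\mathrm{Reg}
\ge\kappa\,\mathbb E[\mathbf 1_B\,\sigma_0(q_\sigma-\hat q)]-2\kappa\frac{p_0}{16}
=\frac{3\kappa p_0}{8}.
$$
Some $\sigma$ therefore has
$$
\mathrm{Reg}\ge\frac{3\kappa p_0}{8(p+p_0)}\ge c\min\{1,\varepsilon^{2/3}/p\}.\qquad∎
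$$

### A.6 Proofs of Propositions 1 and 2

**Proposition 1(a).** Let $X_s=(W_s,\xi_s)$, with all components independent. The sign $W_s$ has mean $s\varepsilon/4$, and $\xi_s$ is a fair bit. Put $Y_s=\xi_s$ and $v(x,y)=y$. Assumption 1 holds because $t\varepsilon\le1$.

Let $n=\lfloor(t-1)/2\rfloor$, and define
$$
Q=\sum_{s\le n}(W_{n+s}-W_s),\qquad \lambda=n^2\varepsilon/8.
$$
Select when $\xi_t=\mathbf 1\{Q>\lambda\}$, so that $p=1/2$. Put $\gamma=t/\lambda^2$, which tends to zero.

Under the true law, $Q$ has mean $2\lambda$ and variance at most $t$. The selected score therefore equals one with conditional probability at least $1-\gamma$.

Under a uniform permutation of any fixed data, $Q$ has mean zero and variance at most $2nt/(t-1)\le t$. So at most a fraction $\gamma$ of all permutations have $Q>\lambda$. Let $\rho$ be the fraction of zeros among the $\xi_s$. The PEMI p-value of a true score equal to one is at most $\gamma/(\rho-\gamma)$ whenever $\rho>\gamma$. Since $\rho\to1/2$ in probability, the conditional coverage tends to zero.

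**Proposition 1(b).** Along a subsequence, either $k^3\varepsilon^2\to\infty$ or $kp\to0$. In the first case, apply (a) inside the window, with drift $\min(\varepsilon,1/k)$.

In the second case, select a fixed region of probability $p$. Take the label space $[0,1]$, the score $y$, and all labels equal to zero. With probability tending to one, no other point in the window lies in the region. PEMI then reports the full set with probability at least $1-\alpha$. Hence $\liminf\mathrm{Reg}\ge\alpha(1-\alpha)$. ∎

**Proposition 2.** We may assume $k\varepsilon\le1$ and $p=\mathbb P(S_t=1)$. Put
$$
\psi_u(x,y)=\mathbf 1\{x\in A\}\big(\alpha-\mathbf 1\{v(x,y)>u\}\big).
$$
By (5) and the definition of $\hat q$,
$$
p\,\mathrm{Reg}\le\int_0^1\mathbb E\Big|P_t\psi_u-\frac1k\sum_{s=t-k}^{t-1}\psi_u(Z_s)\Big|\,du.
$$
For $t-k\le s<t$, Assumption 1 gives
$$
|P_t\psi_u-P_s\psi_u|\le2k\varepsilon P_t(X\in A),\qquad P_s(X\in A)\le eP_t(X\in A).
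$$
The variables $\psi_u(Z_s)-P_s\psi_u$ are martingale differences with second moments at most $ep$. The integrand is therefore at most $2k\varepsilon p+\sqrt{ep/k}$. ∎

### A.7 Expected number of evaluations

A recursive run only needs to decide whether it enters the next round. In each round, let it examine the indices after $J$ in cyclic order, and quit once $r-1$ of them have joined $R$.

Let $c_l$ be the expected number of evaluations needed for this decision after $l$ rounds, on exchangeable input. Then $c_0=1$. Whether index $j$ is examined is independent of its own run, given $h$ and $J$. For fixed $(b_i)$, at most $r-1$ starting indices $J\in R$ examine $j$. The argument of Lemma 1, with $\mu_j=\mu$, gives
$$
c_l\le c_{l-1}+(r-1)c_{l-1},
$$
so $c_l\le r^l$.

The outermost run examines every index. Its expected cost is at most $1+\sum_{l\le L}k_lr^{l-1}=O(t^{1+\log_2r})$. ∎
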